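# ON CONVEXITY PRESERVING FUNCTION RECOVERY BY KRONECKER PRODUCT NETS

Claude

*Autonomous unpublished manuscript*

*Keywords and phrases:* function recovery, orthogonal series, Kronecker products, shape preserving approximation, convex order, Legendre multipliers, saturation, net size

## 1. INTRODUCTION

Rafajłowicz and Pawlak [7] recover a function of $s$ variables by an orthogonal expansion net (OE-net), in which $s$ copies of one univariate unit with $l$ outputs are joined by the Kronecker product. They also contrast fast but oscillating orthogonal expansions with the Bernstein polynomials, which converge slowly but, for $s=1$, keep monotonicity and convexity.

These two ideas do not combine in the obvious way. The Kronecker square of the Bernstein operator maps $|x_1-x_2|$ to a function which vanishes at two opposite corners of the square and is positive between them. We therefore ask: *is there a univariate unit whose Kronecker powers preserve convexity, and how accurate can it be?*

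Three lines of earlier work are closest to this question.

A) *Convex polynomial approximation.* Shvedov [10] proved that a continuous convex function on a convex body is a uniform limit of convex polynomials, with an error estimate in terms of the modulus of continuity. His constant depends on the dimension. Bondarenko, Prymak and Shevchuk [1] recently obtained the second modulus on the ball. Neither theorem gives a linear rule of product form on the cube.

B) *Bernstein type and product operators.* The loss of convexity by multivariate Bernstein polynomials is well known, and has led to the study of modified notions of convexity [2], [8]. The polynomials of Gal and Gal [5] on the cube preserve shape properties of a coordinatewise kind.

C) *Markov kernels.* Convex order is treated in [9], its relation to the quantile coupling in [4], and preservation of convexity by diffusions in [6].

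As far as we know, the question itself has not been considered. For linear rules which reproduce constants, we obtain the following answers.

1. Apart from a degenerate case, all Kronecker powers of a unit preserve convexity if and only if one function of two variables is convex. Nondegenerate units which use finitely many point values fail already for $s=2$.
2. Summability factors for the Legendre series can preserve convexity for all $s$, but the least error they then make on the function $x_1$ is $(1+o(1))/\log l$. The order is the same if only $s=2$ is required.
3. One nondiagonal $l\times l$ matrix, applied along each axis to the Legendre coefficients, preserves nonnegativity, monotonicity and convexity in every dimension. Its error is at most $C\omega(m,\sqrt s/l)$, where $\omega$ is the modulus of continuity and $C$ is an absolute constant. The corresponding bound for the Bernstein polynomials is $C\omega(m,\sqrt{s/l})$.
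4. For $s\ge2$ the order $\sqrt s/l$ cannot be improved, even on linear functions, by any positive convexity preserving rule for a Kronecker net of width $l$.

Section 2 fixes the requirements and Section 3 contains the criterion. Sections 4 and 5 treat the two ways of choosing the weights. The lower bound and the resulting net size are given in Section 6.

## 2. SHAPE REQUIREMENTS

Let $I=[-1,1]$, let $P_j$ be the Legendre polynomials with $P_j(1)=1$, and put $\bar\phi=(\sqrt{2j+1}\,P_j)_{j=0}^{l-1}$. The Legendre OE-net has $N=l^s$ basis functions $v(x)=\bigotimes_{j=1}^s\bar\phi(x_j)$. The coefficient vector of $m\in C(I^s)$ is $a=2^{-s}\int mv\,dx$. For an $l\times l$ matrix $M$ we consider the output

$$m_M(x)=(M^{\otimes s}a)^Tv(x). \tag{1}$$

More generally, a *unit* is a bounded linear operator $L:C(I)\to C(I)$ with $L1=1$. Thus $Lf(t)=\int f\,d\kappa_t$ for signed measures $\kappa_t$ of mass one, and

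$$L^{\otimes s}m(x)=\int m\,d(\kappa_{x_1}\times\dots\times\kappa_{x_s}).$$

Rule (1) corresponds to $d\kappa_t=K(t,y)\,dy$ with $K(t,y)=\frac12\bar\phi(t)^TM\bar\phi(y)$. Every polynomial kernel of degree less than $l$ in each variable has this form. We write $e(t)=t$ and call $L$ *nondegenerate* if $Le$ is not constant.

The requirements are as follows.

**R1) Convexity.** $L^{\otimes s}m$ is convex on $I^s$ whenever $m$ is.

**R2) Sign and monotonicity.** $L^{\otimes s}m$ is nonnegative, or nondecreasing in a given variable, whenever $m$ is.

Errors are measured in the supremum norm $\|\cdot\|$, and $\omega(m,\delta)$ refers to the Euclidean distance. The letters $c,C$ denote positive absolute constants. The Hessian form of a function $f$ of two variables, evaluated at the vector $(\xi,\eta)$, is written $\operatorname{Hess}f$.

**Remark.** For uniformly distributed inputs and independent zero mean noise, Algorithm A) of [7] gives an unbiased estimate $\hat a$ of $a$. Hence (1) is the mean output of the net with weights $M^{\otimes s}\hat a$. Our results concern this mean, not individual noisy realizations.

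## 3. NET STRUCTURE

Define the *potential* of a unit by

$$U(t,y)=\int|z-y|\,d\kappa_t(z),\qquad (t,y)\in I\times\mathbb R .$$

**Theorem 1.** *(a) If $U$ is convex on $I\times\mathbb R$, then $L$ is positive and R1) holds for every $s$.*

*(b) If $L$ is nondegenerate and R1) holds for every $s$, then $U$ is convex on $I\times\mathbb R$.*

*(c) A nondegenerate unit of the form $Lf=\sum_{k=1}^nf(t_k)w_k$ violates R1) for $s=2$.*

**Proof.** (a) Positivity follows from $\partial_y^2U=2\kappa_t$. Let $t=(t_0+t_1)/2$, and let $X$ have law $\kappa_t$. We use the quantile coupling, as in [4]. Let $X_0,X_1$ be the quantile functions of $\kappa_{t_0},\kappa_{t_1}$, regarded as random variables on $(0,1)$, and put $Y=(X_0+X_1)/2$.

Given $y\in\mathbb R$, choose $p\in[0,1]$ with $Y(p-)\le y\le Y(p+)$, where the values at $0-$ and $1+$ are $-\infty$ and $+\infty$. There are finite $y_i\in[X_i(p-),X_i(p+)]$ with $(y_0+y_1)/2=y$. Almost surely $X_0-y_0$ and $X_1-y_1$ do not have opposite signs. Therefore

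$$E|Y-y|=\tfrac12U(t_0,y_0)+\tfrac12U(t_1,y_1)\ge U(t,y)=E|X-y| .$$

The choices $y=\pm1$ give $EX=EY$. Approximation by broken lines then shows that $Ef(X)\le Ef(Y)$ for every convex $f\in C(I)$. For convex $m$ and $z_0,z_1\in I^{s-1}$ we obtain

$$Em\Big(X,\frac{z_0+z_1}2\Big)\le Em\Big(Y,\frac{z_0+z_1}2\Big)\le\tfrac12Em(X_0,z_0)+\tfrac12Em(X_1,z_1).$$

So $L$, applied in one variable, preserves joint convexity. It remains to apply it in each variable in turn.

(b) Since $\pm e$ are convex, $Le$ is affine. Let $f$ be a polynomial which is convex on the rectangle $I\times[-\|L\|,\|L\|]$. Apply $L^{\otimes(n+1)}$ to $f(x_0,\bar x)$, where $\bar x=(x_1+\dots+x_n)/n$, and evaluate at $(t,y,\dots,y)$. The result is convex in $(t,y)$.

Among the $n^k$ monomials in the expansion of $(x_1+\dots+x_n)^k$, all but a fraction $O(1/n)$ have distinct indices. Each of these is mapped to $(Le(y))^k$, and each of the others to a number of modulus at most $\|L\|^k$. Letting $n\to\infty$, we see that

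$$(t,y)\mapsto\int f(z,Le(y))\,d\kappa_t(z)$$

is convex. By density of convex polynomials [10], this remains true for $f(z,y)=|z-\alpha y-\beta|$, with arbitrary $\alpha,\beta$. Since $Le$ is affine and not constant, $U$ is convex on $I\times J$ for every bounded interval $J$.

(c) We may take the nodes distinct. Suppose that R1) holds for $s=2$, so that $Le$ is affine. If $b$ is not a node and $\delta>0$ is small, the image of $(x_1-b-\delta x_2)_+$ is

$$\sum_{t_k>b}w_k(t)\,\big(t_k-b-\delta\,Le(y)\big).$$

This function is convex, and it is affine in $y$. Hence its mixed derivative vanishes (mollify, if it is not smooth). Thus $\sum_{t_k>b}w_k$ is constant for every such $b$. All the $w_k$, and with them $Le$, are then constant, a contradiction. ∎

By Theorem 1, designing a unit amounts to designing one convex surface. Call $U\in C^\infty(I^2)$ *admissible* if it is convex, $U_{ty}\le0$, and for some number $\lambda$

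$$U(t,\pm1)=1\mp\lambda t,\qquad U_y(t,\pm1)=\pm1. \tag{2}$$

**Lemma 1.** *If $U$ is admissible, then $K=U_{yy}/2$ is the kernel of a unit with $Le=\lambda e$, whose potential equals $U$ on $I^2$. This unit satisfies R1) and R2) for every $s$.*

**Proof.** By convexity and (2), $K(t,\cdot)$ is a probability density. Integration by parts shows that its mean is $\lambda t$, and that the potential equals $U$ on $I^2$ and $\pm(y-\lambda t)$ for $\pm y\ge1$. The potential is $C^1$ and convex on each of these three pieces, so it is convex, and Theorem 1(a) applies. Finally, $\kappa_t([-1,y])=(1+U_y)/2$ is nonincreasing in $t$, which gives preservation of monotonicity. ∎

Small errors will be absorbed by the fixed surface

$$S(t,y)=\frac{1+y^2}2+\frac1{400}\Big[\big(t^2-\tfrac13\big)(1-y^2)^2-3t(3y-y^3)\Big].$$

It satisfies (2), and $S_{yy}$ is a linear combination of $P_j(t)P_j(y)$, $j=0,1,2$. With $r=1-y^2$ we have, on $I^2$,

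$$400S_{tt}=2r^2,\qquad 400S_{ty}=-(9+8ty)r,\qquad 400S_{yy}\ge376 .$$

Since $34r|\xi\eta|\le r^2\xi^2+289\eta^2$, it follows that

$$400\operatorname{Hess}S\ge r^2\xi^2+\eta^2,\qquad 400S_{ty}\le-r. \tag{3}$$

For a rectangle $J$ put $[R]_J=\max_{j,k\le2}\sup_J|\partial_t^j\partial_y^kR|$. For $0<h\le1$ let $J_\pm(h)$ be the strip $\{(t,y)\in I^2:\pm y\ge1-h\}$.

**Lemma 2.** *Let $R$ be smooth on $J=J_\pm(h)$, with $R=R_y=0$ on the edge $y=\pm1$. If $800[R]_J\le\epsilon$, then $\epsilon S+R$ has a nonnegative Hessian form and a nonpositive mixed derivative on $J$.*

**Proof.** Integrating from the edge and using $1-|y|\le r$, we get $|R_{tt}|\le[R]_Jr^2$, $|R_{ty}|\le[R]_Jr$ and $|R_{yy}|\le[R]_J$. Hence $|\operatorname{Hess}R|\le2[R]_J(r^2\xi^2+\eta^2)$, and (3) applies. ∎

## 4. DAMPED WEIGHTS - ASYMPTOTIC RESULTS

The usual remedy for the oscillations of an orthogonal series is to damp its coefficients, that is, to take

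$$M=\operatorname{diag}(\lambda_0,\lambda_1,\dots,\lambda_{l-1}),\qquad\lambda_0=1 .$$

The error for $m(x)=x_1$ is then $|1-\lambda_1|$. Let $\varepsilon_s(l)$ be its infimum over the diagonal matrices which satisfy R1) in dimension $s$. Let $\varepsilon_\infty(l)$ be the infimum over those which satisfy R1) in all dimensions.

For $s=1$ the Bernstein–Durrmeyer operators [3] are diagonal, preserve convexity, and have $1-\lambda_1=2/(l+1)$. A second variable changes the order completely.

**Theorem 2.** *For every fixed $s\ge2$,*

$$\liminf_{l\to\infty}\varepsilon_s(l)\log l\ \ge\ \frac{s-1}2\log\frac{s+1}{s-1}. \tag{4}$$

*Moreover,*

$$\lim_{l\to\infty}\varepsilon_\infty(l)\log l=1 .$$

*This limit is attained by a sequence of diagonal matrices which satisfy R1) and R2) for every $s$, and for which $m_M\to m$ uniformly for every $m\in C(I^s)$.*

**Proof.** The right side of (4) tends to 1 as $s\to\infty$, and $\varepsilon_s\le\varepsilon_\infty$. It is therefore enough to construct the matrices and to prove (4).

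*Construction.* For $\tau>0$ define $\Theta$ by $\sinh\Theta\,\sinh\tau=1$. Let $\theta$ be uniform on $[-\Theta,\Theta]$, and put

$$X_t=\alpha(\theta)t+\sinh\tau\sinh\theta,\qquad \alpha(\theta)=\cosh\tau-\sinh\tau\cosh\theta\in[0,e^{-\tau}].$$

For $t\in I$ we have $\partial_\theta X_t=\sinh\tau\,(\cosh\theta-t\sinh\theta)>0$, and $X_t=\pm1$ at $\theta=\pm\Theta$. Also

$$(\partial_\theta X_t)^2=(X_t-t\cosh\tau)^2+(1-t^2)\sinh^2\tau .$$

Hence $X_t$ has on $I$ the smooth density

$$K_\tau(t,y)=\frac1{2\Theta}\big(t^2+y^2-2ty\cosh\tau+\sinh^2\tau\big)^{-1/2}.$$

This kernel is symmetric. Since $X_t$ is affine in $t$, the operator $f\mapsto Ef(X_t)$ does not raise the degree of a polynomial. Thus the $P_j$ are its eigenfunctions, and comparison of leading coefficients gives the eigenvalues

$$\mu_j=E\alpha(\theta)^j\in[0,e^{-j\tau}],\qquad \mu_1=\cosh\tau-1/\Theta .$$

The potential $U_\tau(t,y)=E|X_t-y|$ is admissible, because $X_t$ is affine and nondecreasing in $t$.

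Take $\tau=(\log l)^2/l$, so that $\Theta\sim\log l$. The part of $U_\tau$ which comes from the indices $j\ge l$ is

$$R(t,y)=\sum_{j\ge l}\frac{2j+1}2\,\mu_jP_j(t)\int_I|z-y|P_j(z)\,dz .$$

By orthogonality, $R=R_y=0$ for $y=\pm1$. Markov's inequality for derivatives of polynomials gives

$$[R]_{I^2}\le C\sum_{j\ge l}j^5e^{-j\tau}=o(1/l).$$

By Lemma 2 with $h=1$, the surface $(1-l^{-1})(U_\tau-R)+l^{-1}S$ is admissible for large $l$. Its kernel corresponds to a diagonal $l\times l$ matrix with

$$1-\lambda_1=1/\Theta+O(1/l)\sim1/\log l .$$

For any diagonal matrix, R1) applied to $(x_1+x_2)^2$ gives

$$\lambda_2\ge\lambda_1^2. \tag{5}$$

For the positive unit just constructed it follows that

$$\int(z-t)^2d\kappa_t(z)=(1-\lambda_2)(\tfrac13-t^2)+2(1-\lambda_1)t^2\le3(1-\lambda_1)\to0 .$$

This implies the uniform convergence.

*Lower bound.* Fix $s\ge2$ and put $\nu=1/(s-1)$. Consider diagonal matrices satisfying R1) in dimension $s$, along a sequence $l\to\infty$. We may assume that $\epsilon=1-\lambda_1\to0$. Put

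$$k(t)=2K(t,1)=\sum_{j<l}(2j+1)\lambda_jP_j(t).$$

Let $Z=1+\nu(x_2+\dots+x_s)\in[0,2]$. Apply $L^{\otimes s}$ to the convex function $4\delta^{-2}(x_1-1+\delta Z)_+$, evaluate at $(t,y,\dots,y)$, and let $\delta\downarrow0$. Integration in $x_1$ gives $k(t)Z^2+O(\delta)$. Consequently $k(t)G(y)$ is convex on $I^2$, where

$$G(y)=(1+\lambda_1y)^2+\nu\Big[(\lambda_2-\lambda_1^2)y^2+\frac{1-\lambda_2}3\Big]=g_2y^2+2\lambda_1y+g_0 .$$

By (5), $g_2\ge\lambda_1^2>0$, so convexity in $y$ forces $k\ge0$. Thus $k/2$ is a probability density on $I$. Since $\lambda_j=\frac12\int kP_j$, we get $|\lambda_j|\le1$, $\epsilon>0$ and $k\le l^2$.

Next, $G(1)\ge(1+\lambda_1)^2$ and

$$\frac{G'(1)^2}{G(1)G''(1)}=2-\frac{2(g_0-\lambda_1^2/g_2)}{G(1)},$$

where

$$g_0-\frac{\lambda_1^2}{g_2}=\nu\Big[\frac{1-\lambda_2}3+\frac{\lambda_2-\lambda_1^2}{g_2}\Big]\le\nu\,\frac{1-\lambda_1^2}{\lambda_1^2}.$$

The Hessian determinant of $kG$ at $y=1$ is nonnegative, and therefore

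$$kk''\ge(2-\gamma)k'^2,\qquad \gamma=\frac{2\nu\epsilon}{\lambda_1^2(1+\lambda_1)}\sim\nu\epsilon. \tag{6}$$

At a zero of order $n$ of the polynomial $k$, the ratio $kk''/k'^2$ tends to $1-1/n$. Hence for large $l$ inequality (6) shows that $k>0$ on $I$, and then that $k^{-(1-\gamma)}$ is concave.

The function $p(x)=k(1-2x)$ is a probability density on $[0,1]$ with mean $\epsilon/2$. Define $\beta$ by $1+\beta=1/(1-\gamma)$, so that $\beta\sim\nu\epsilon$. A positive concave function on $[0,1]$, divided by $x$, is nonincreasing. Thus $x^{1+\beta}p(x)$ is nondecreasing, and

$$\frac\epsilon2\ge\int_x^1z^{1+\beta}p(z)\,dz\ge(1-x)\,x^{1+\beta}p(x).$$

Put $x_0=1/(l^2\log l)$. We use $p\le l^2$ below $x_0$, the last bound between $x_0$ and $\sqrt\epsilon$, and the value of the mean above $\sqrt\epsilon$. This gives

$$1=\int_0^1p\le\frac1{\log l}+\frac{\epsilon}{2(1-\sqrt\epsilon)}\cdot\frac{x_0^{-\beta}-1}{\beta}+\frac{\sqrt\epsilon}2 .$$

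Hence $x_0^{-\beta}\ge1+2\nu-o(1)$. Taking logarithms, we obtain $\liminf 2\nu\epsilon\log l\ge\log(1+2\nu)$, which is (4). ∎

**Remark.** The numbers $\mu_j$ are classical. By Heine's integral they equal $Q_j(\cosh\tau)/Q_0(\cosh\tau)$, where $Q_j$ are the Legendre functions of the second kind.

**Remark.** For fixed $s\ge2$, Theorem 2 determines the order of $\varepsilon_s(l)$ but not the constant. For $s=2$ the limit points of $\varepsilon_2(l)\log l$ lie between $\frac12\log3$ and $1$.

## 5. ACCURACY OF MIXED WEIGHTS

The logarithmic barrier disappears when $M$ is allowed to mix the coefficients.

**Theorem 3.** *For every $l\ge1$ there is an $l\times l$ matrix $M$ such that, for every $s\ge1$, rule (1) reproduces constants, satisfies R1) and R2), and*

$$\|m-m_M\|\le C\,\omega\big(m,\sqrt s/l\big)\qquad\text{for all }m\in C(I^s).$$

*The constant $C$ does not depend on $s$, $l$ or $m$.*

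**Proof.** For $l$ below any absolute bound, one may replace $m$ by its mean value. So let $l$ be large. We construct an admissible polynomial surface close to $|y-t|$. Put

$$h=A/l\le\tfrac14,\qquad b=1+h,\qquad \mu=1-2h,\qquad \rho(t)=b^2-t^2,\qquad u=\frac{y-\mu t}h,$$

and write $\langle u\rangle=1+|u|$. The absolute constant $A\ge1$ is fixed at the end of Step 2, and the constants before that point do not depend on it. On $I$ we have $2h\le\rho\le2$ and $\rho(t)/3\le b\pm t\le3$. The partial derivatives in the coordinates $(t,u)$ are

$$D_1=\partial_t+\mu\partial_y,\qquad D_2=h\partial_y .$$

*Step 1) A smooth surface with a reserve of convexity.* Fix an even, smooth, convex function $g$ with $g(u)=|u|$ for $|u|\ge1$ and $g''>0$ on $(-1,1)$. Fix also a function $\psi$ which is the square of a smooth function, vanishes for $u\le-\frac12$, is positive for $u\ge0$, and equals $u^{-4}$ for $u\ge\frac12$. Define

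$$F(t,y)=h\Phi(t,u),\qquad \Phi(t,u)=g(u)+\delta\big[(b-t)^8\psi(u)+(b+t)^8\psi(-u)\big].$$

Let $W=\rho(t)^8\langle u\rangle^{-6}$. We claim that, for a small absolute $\delta>0$ and all small $h$,

$$\operatorname{Hess}\Phi\ge cW(\xi^2+\eta^2),\qquad F_{ty}\le-cW/h+Ch^5\qquad(t\in I), \tag{7}$$

where the Hessian is taken in $(t,u)$. Note that $F_{ty}=\Phi_{tu}-\mu\Phi_{uu}/h$. With $w=b-t$,

$$\operatorname{Hess}(w^8\psi)=56w^6\psi\,\xi^2-16w^7\psi'\,\xi\eta+w^8\psi''\,\eta^2. \tag{8}$$

Let $|u|\le\frac12$. Since $\psi'^2\le C\psi$, the form (8) is at least $28w^6\psi\xi^2-C\eta^2$. The same holds for the reflected term. Here $\psi(u)+\psi(-u)\ge c$ and $g''\ge c$. For small $\delta$ we thus get $\operatorname{Hess}\Phi\ge c\rho^6\xi^2+c\eta^2$. In particular $\Phi_{uu}\ge c$, while $|\Phi_{tu}|\le C$. Both parts of (7) follow.

Let $u\ge\frac12$. The reflected term vanishes, and the contribution of $g$ has the right sign in both inequalities. With $\zeta=w\eta/u$, the form (8) equals

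$$w^6u^{-4}(56\xi^2+64\xi\zeta+20\zeta^2)\ge w^6u^{-4}(\xi^2+\zeta^2),$$

because $55\cdot19>32^2$. This proves the first part of (7). Since $\mu\ge\frac12$,

$$F_{ty}\le\delta w^7u^{-6}h^{-1}(32hu-10w).$$

If $w\ge4hu$, this is at most $-cW/h$. If $w<4hu$, then $F_{ty}\le Ch^5$ and also $W/h\le Ch^5$. The case $u\le-\frac12$ is symmetric, and (7) is proved.

*Step 2) Passage to a polynomial.* We use means of de la Vallée Poussin type on $[-b,b]$. Their accuracy improves near the endpoints, where the reserve $W$ is small.

Let $\chi$ be a real, even Schwartz function whose transform $\hat\chi(\xi)=\int\chi(z)e^{-i\xi z}dz$ equals 1 for $|\xi|\le\frac12$ and 0 for $|\xi|\ge1$. Put

$$Vf(b\cos\vartheta)=\int f\big(b\cos(\vartheta+z/l)\big)\chi(z)\,dz .$$

This operator multiplies the $j$-th Chebyshev coefficient by $\hat\chi(j/l)$. Hence $Vf$ is a polynomial of degree less than $l$, and $V$ reproduces polynomials of degree at most $l/2$. Equivalently,

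$$Vf(t)=\int f(t+d(t,z))\chi(z)\,dz,\qquad d(t,z)=t\Big(\cos\frac zl-1\Big)-\sqrt{\rho(t)}\,\sin\frac zl .$$

Let $\tilde F=(V\otimes V)F$. We claim that on $I^2$, for $D^\gamma=D_1^{\gamma_1}D_2^{\gamma_2}$ with $|\gamma|\le4$,

$$|D^\gamma(\tilde F-F)|\le CA^{-1}h\,\rho(t)^8\langle u\rangle^{-8}. \tag{9}$$

Put $q=40$, $d_1=d(t,z_1)$ and $d_2=d(y,z_2)$, and expand $F(t+d_1,y+d_2)$ by Taylor's formula. For $l\ge2q$ the terms of degrees $1,\dots,q-1$ integrate to zero. Thus $\tilde F-F$ is a fixed linear combination of the integrals

$$\iint\int_0^1(1-\theta)^{q-1}d_1^jd_2^k\,(\partial_t^j\partial_y^kF)(t+\theta d_1,y+\theta d_2)\,d\theta\,\chi(z_1)\chi(z_2)\,dz_1dz_2,\qquad j+k=q. \tag{10}$$

In estimating them we write $X\lesssim Y$ for $|X|\le C(1+|z_1|+|z_2|)^CY$. Such factors are integrable against $|\chi(z_1)\chi(z_2)|$.

Let $\rho_+$ and $\rho_-$ be the larger and the smaller of $\rho(t),\rho(y)$. Since $\rho_+-\rho_-\le2|y-t|\le4h\langle u\rangle$ and $\rho_-\ge2h$, we have $\rho_+\le3\langle u\rangle\rho_-$. Since $\rho_-\ge1/l$, the formula for $d$ gives

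$$D^\gamma d_i\lesssim l^{-1}\rho_+^{1/2}\rho_-^{-|\gamma|},\qquad D^\gamma(d_1^jd_2^k)\lesssim l^{-q}\rho_+^{q/2}\rho_-^{-|\gamma|}. \tag{11}$$

In particular $d_i\lesssim h$. So the value $u'$ of $u$ at the shifted point in (10) satisfies $\langle u\rangle\lesssim\langle u'\rangle$.

Next, $\partial_y=h^{-1}D_2$ and $\partial_t=D_1-\mu h^{-1}D_2$. We have $D_1^9\Phi=0$, and $|D_1^iD_2^n\Phi|\le C_n\langle u\rangle^{-n}$ for $n\ge2$ and $|t|\le b$. Hence every partial derivative $\partial^nF$ in $(t,y)$ of order $n$, where $q\le n\le q+4$, satisfies on $[-b,b]^2$

$$|D^\gamma\partial^nF|\le Ch^{1-n}\langle u\rangle^{8-n}.$$

For $G=\partial^nF$, the chain rule gives

$$D_i\big[G(t+\theta d_1,y+\theta d_2)\big]=D_iG+\theta(D_id_1)G_t+\theta(D_id_2)G_y ,$$

with the derivatives of $G$ taken at the shifted point. Each additional ordinary derivative of $G$ costs a factor $1/h$. It is accompanied by a derivative of $d_1$ or $d_2$, which by (11) contains the factor $1/l\le h$. Iterating, we find

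$$D^\gamma\big[(\partial^qF)(t+\theta d_1,y+\theta d_2)\big]\lesssim h^{1-q}\langle u\rangle^{8-q}\rho_-^{-|\gamma|}.$$

Together with (11) and Leibniz's rule this yields

$$|D^\gamma(\tilde F-F)|\le ChA^{-q}\rho_+^{q/2}\rho_-^{-4}\langle u\rangle^{8-q}\le ChA^{-q}\rho(t)^{q/2-4}\langle u\rangle^{12-q/2}.$$

For $q=40$ we obtain (9).

By (9), the second derivatives of $(\tilde F-F)/h$ in $(t,u)$ are bounded by $CW/A$, and $|(\tilde F-F)_{ty}|\le CW/(Ah)$. In view of (7) we can now fix $A$ so large that

$$\tilde F\text{ is convex on }I^2,\qquad \tilde F_{ty}\le Ch^5\text{ on }I^2. \tag{12}$$

*Step 3) Boundary conditions.* On the strip $J_+=J_+(h)$ we have

$$hu=y-\mu t\ge h+\mu(1-t)\ge\max\{h,\ (b-t)/2\}.$$

Therefore

$$F=y-\mu t+\delta h^5(b-t)^8(y-\mu t)^{-4}\qquad\text{on }J_+ ,$$

and all derivatives of the last term up to order four are $O(h^5)$. Also $\rho(t)\le6hu$ on $J_+$, so the right side of (9) is $O(h^9)$ there. The ordinary derivatives of $\tilde F-F$ up to order four are thus $O(h^5)$ on $J_+$. The strip $J_-=J_-(h)$ is symmetric. Hence the polynomials $R_\pm=\tilde F\mp(y-\mu t)$ satisfy

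$$[R_\pm]_{J_\pm}\le Ch^5 .$$

Let $H(t,y)$ be the cubic Hermite interpolant in $y$ which agrees with $R_\pm$ and $\partial_yR_\pm$ at $y=\pm1$. It has degree less than $l$ in $t$, and $[H]_{I^2}\le Ch^5$. Define

$$U=(1-h^2)(\tilde F-H)+h^2S .$$

This polynomial has degree less than $l$ in each variable and satisfies (2) with $\lambda=\mu+O(h^2)$.

On $J_\pm$ the function $U$ differs from $h^2S+(1-h^2)(R_\pm-H)$ by an affine function, and Lemma 2 applies for small $h$. Outside the strips $r=1-y^2\ge h$, so (3) gives

$$h^2\operatorname{Hess}S\ge\frac{h^4}{400}(\xi^2+\eta^2),\qquad h^2S_{ty}\le-\frac{h^3}{400}.$$

These terms dominate the $O(h^5)$ contributions from $H$ and from (12). Thus $U$ is admissible for large $l$. Lemma 1 provides a matrix $M$ which satisfies R1) and R2) for every $s$.

*Step 4) Accuracy.* The definition of $F$ and (9) give

$$\big|U(t,y)-|y-\mu t|\big|\le Ch\langle u\rangle^{-4}+Ch^2 .$$

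Let $X_t$ have law $\kappa_t$. Since $\int_I|z-y|\,dy=1+z^2$ for $z\in I$, integration in $y$ shows that $EX_t^2=\mu^2t^2+O(h^2)$. Also $EX_t=\lambda t=\mu t+O(h^2)$. Hence $E(X_t-\mu t)^2\le Ch^2$, and so $E(X_t-t)^2\le C/l^2$.

The vector $X=(X_{x_1},\dots,X_{x_s})$ with independent components therefore satisfies $E|X-x|\le C\sqrt s/l$. For any $\sigma>0$,

$$|m_M(x)-m(x)|\le E|m(X)-m(x)|\le\big(1+\sigma^{-1}E|X-x|\big)\,\omega(m,\sigma).$$

The choice $\sigma=\sqrt s/l$ completes the proof. ∎

## 6. SATURATION AND THE CHOICE OF THE NET SIZE

For $s=1$, positive convexity preserving rules can reproduce linear functions, as the Bernstein polynomials do. For $s\ge2$, linear functions already force the error of Theorem 3. This holds for every choice of the univariate basis, and the rule need not be a Kronecker power.

**Theorem 4.** *Let $s\ge2$, and let $\mathcal V\subset C(I)$ have dimension $l$. Let $T:C(I^s)\to\mathcal V^{\otimes s}$ be a positive linear operator with $T1=1$ which preserves convexity. Then there is a linear function $m$ with $|\nabla m|=1$ such that*

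$$\|m-Tm\|\ge\frac{\sqrt s}{400\,l}.$$

**Proof.** Since $\pm x_j$ are convex, $Tx_j=b_j+\sum_kB_{jk}x_k$. The bound $|Tx_j|\le1$ means that $|b_j|+\sum_k|B_{jk}|\le1$. With $\epsilon_j=1-B_{jj}$ it follows that $\|Tx_j-x_j\|\le2\epsilon_j$.

Put $\epsilon=\epsilon_1+\epsilon_2$, and let $f(t,y)$ be the value of $T|x_1-x_2|$ at $(t,y,0,\dots,0)$. Then $f$ is convex, $f\in\mathcal V\otimes\mathcal V$, and $0\le f\le2$.

Positivity gives $f\ge|t-y|-2\epsilon$. Since $|x_1-x_2|\le2\mp(x_1+x_2)$, it also gives $f(1,1)\le2\epsilon$ and $f(-1,-1)\le2\epsilon$. On each of the two triangles cut out by the diagonal, $f-|t-y|$ is convex and is at most $2\epsilon$ at the vertices. Hence

$$\big|f(t,y)-|t-y|\big|\le2\epsilon\qquad\text{on }I^2. \tag{13}$$

Let $n=25l$ and $t_i=-\frac12+i/n$. Form the $n\times n$ matrix

$$\Delta_{ij}=f(t_{i+1},t_j)+f(t_i,t_{j+1})-f(t_i,t_j)-f(t_{i+1},t_{j+1}),\qquad 0\le i,j<n .$$

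Its rank is at most $l$. If $f$ is smooth, convexity gives $|f_{ty}|\le(f_{tt}+f_{yy})/2$, as well as $|f_t|,|f_y|\le4$ on $Q=[-\frac12,\frac12]^2$. Therefore

$$\sum_{i,j}|\Delta_{ij}|\le\iint_Q|f_{ty}|\le8 .$$

For general $f$ the bound on the sum follows by uniform approximation with smooth convex functions.

Suppose that $\epsilon\le1/(8n)$. The matrix formed in the same way from $|t-y|$ is $2/n$ times the identity. By (13), $\Delta_{ii}\ge1/n$ and $|\Delta_{ij}|\le3/n$. The standard inequality between trace and rank now gives

$$1\le(\operatorname{tr}\Delta)^2\le\operatorname{rank}\Delta\cdot\sum_{i,j}\Delta_{ij}^2\le\frac{24\,l}n<1,$$

a contradiction. So $\epsilon_1+\epsilon_2>1/(200l)$. The same holds for every pair of indices, whence $\sum_j\epsilon_j>s/(400l)$.

The average of $\sum_jz_j\big(z_j-(Tx_j)(z)\big)$ over the vertices $z\in\{-1,1\}^s$ equals $\sum_j\epsilon_j$. Choose a vertex $z$ at which this expression is at least its average, and take $m(x)=z^Tx/\sqrt s$. ∎

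**Optimal net size.** Let $s\ge2$ and $0<\varepsilon\le1$. Suppose that all functions with Lipschitz constant one are to be recovered within $\varepsilon$ by a Kronecker net, using a positive linear rule which reproduces constants and preserves convexity. By Theorems 3 and 4, the least possible number of weights satisfies

$$\Big(\frac{\sqrt s}{400\,\varepsilon}\Big)^s\le N\le\Big(\frac{C\sqrt s}{\varepsilon}\Big)^s .$$

The upper bound is reached by the Legendre net of [7] with one repeated matrix $M$. If $M$ must be diagonal, Theorem 2 shows that for fixed $s$ and small $\varepsilon$ the single function $m(x)=x_1$ already requires the width $l\ge\exp(1/(2\varepsilon))$.
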